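\documentclass[11pt]{article}
\usepackage[a4paper,margin=0.85in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,graphicx,natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\TV}{TV}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\allowdisplaybreaks
\title{Estimating a regression coefficient when covariates\\ are rarely observed together}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Consider semi-supervised linear regression without sparsity, with covariates missing completely at random, and let $S$ be the matrix of reciprocal pairwise sample sizes. Risebrow and Berrett showed that consistent estimation of the coefficient vector requires the row sums of $S$ to vanish. We show that an individual coefficient can require far less data. We assume a bounded signal-to-noise ratio, a well-conditioned design whose quadratic forms satisfy a variance bound, sample sizes that are at least polylogarithmic in the dimension $p$, and enough labels to estimate $\E[XY]$. We then find the minimax rate of each coefficient, up to constants, for every missingness pattern for which the \emph{spectral norm} of $S$ is below a constant. The row sums may diverge; the rate involves the squared Euclidean norms of the rows instead. For two modalities of sizes $p_1\le p_2$, the number of joint observations needed falls from order $p_2$ to order $\sqrt{p_1p_2}$. For unstructured missingness, and for blockwise missingness with boundedly many modalities, the spectral condition is necessary up to a logarithm: if $p$ and $\|S\|_{\op}/\log p$ diverge, no estimator has risk decaying polynomially in $p$.
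\end{abstract}

\section{Introduction}

\subsection{Motivation}
When studies are merged, each variable may be recorded many times while some pairs of variables are seldom recorded together. A large cohort may supply a response and very many genetic markers, for example, while an expensive panel of assays is run only in a small substudy. \citet{RB} identified the cost of this scarcity of pairs. Their lower bound implies that the regression parameter cannot be estimated consistently unless the number of joint observations of two modalities, labelled or not, exceeds the size of the \emph{larger} one. In the example, the substudy would need more participants than there are markers.

The aim of such an analysis is often narrower: to estimate the effect of one variable, adjusted for all the others. Existing high-dimensional methods for this task with missing covariates assume sparsity and correct a consistent estimate of the whole vector, and here no such estimate exists. This raises three questions:
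\begin{itemize}
\item Can one coefficient be estimated when pairs are too scarce to estimate the whole vector?
\item Which features of a missingness pattern determine the optimal error, and does one procedure attain it for structured and unstructured patterns alike?
\item How scarce can pairs be before the task becomes impossible?
\end{itemize}

\subsection{Formal setting}
We use the model of \citet{RB}. The pair $(X,Y)\in\R^p\times\R$, with $p\ge2$, satisfies
\[
Y=X^T\beta^*+\epsilon,\qquad \E[\epsilon\mid X]=0,\qquad \Var(\epsilon\mid X)=\sigma^2 .
\]
Put $\Sigma=\E[XX^T]$ and $\gamma=\E[XY]=\Sigma\beta^*$. There are $n_{\mathcal L}$ labelled and $N$ unlabelled samples, all independent. Sample $i$ reveals the covariates in a deterministic set $O_i\subseteq[p]$, together with $Y_i$ if it is labelled. Unlabelled samples have $O_i=[p]$. The number of distinct patterns is unrestricted.

Let $h_j$ be the number of labelled samples that reveal variable $j$, and let $m_{jl}$ be the number of samples, labelled or not, that reveal both $j$ and $l$. We assume that the minima $h_{\min}$ and $m_{\min}$ of these counts are positive. Define
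\begin{equation}\label{eq:S}
S=\Bigl(\frac1{m_{jl}}\Bigr)_{j,l\in[p]},\qquad
\omega^2=\max_{j\in[p]}\sum_{l=1}^pS_{jl}^2,\qquad
\zeta=\frac1{m_{\min}}+\omega^2 .
\end{equation}
Note that $1/m_{\min}\le\omega\le\|S\|_{\op}\le\max_j\sum_lS_{jl}$.

\begin{assumption}\label{as:eig}
The eigenvalues of $\Sigma$ lie in $[\lambda_-,\lambda_+]$, for known constants $0<\lambda_-<1<\lambda_+$.
\end{assumption}
\begin{assumption}\label{as:quad}
For a constant $\kappa\ge2\lambda_+^2$, we have $\Var(X^TMX)\le\kappa\|M\|_F^2$ for all $M\in\R^{p\times p}$.
\end{assumption}
Assumption~\ref{as:quad} holds for centred Gaussian designs. With a suitable $\kappa$, it also holds for $X=\Sigma^{1/2}Z$ when $Z$ has independent standardised coordinates with bounded fourth moments, and for designs satisfying a Poincar\'e inequality. It neither implies nor is implied by the sub-Gaussian assumption of \citet{RB}.

Throughout, $0<B\le R$. Let $\mathcal P$ be the class of laws satisfying the two assumptions, $\|\beta^*\|_2\le B$ and $\sigma\le R$. We study
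\[
\mathcal M_j=\inf_{\hat\theta}\sup_{P\in\mathcal P}\E\bigl[(\hat\theta-\beta_j^*)^2\bigr],\qquad j\in[p].
\]
We illustrate the results with the two running examples of \citet{RB}.
\begin{example}[Unstructured pattern]\label{ex:un}
For some $\rho\in(0,1)$ and a constant $C_\rho$, all distinct $j,l$ satisfy $\rho n_{\mathcal L}\le h_j\le C_\rho\rho n_{\mathcal L}$ and $\rho^2n_{\mathcal L}\le m_{jl}-N\le C_\rho\rho^2n_{\mathcal L}$.
\end{example}
\begin{example}[Simple monotonic pattern]\label{ex:mono}
There are $n_1$ complete labelled samples, and $n_2$ labelled samples that lack the last $p_0$ variables, where $1\le p_0\le p/2$.
\end{example}
More generally, we call a pattern \emph{structured} if each $O_i$ is a union of some of the disjoint modalities $L_1,\dots,L_L$, with $L$ treated as a constant. We then write $n_{g,h}$ for the number of labelled samples that reveal both $L_g$ and $L_h$.

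\subsection{Existing work}
The closest work is \citet{RB}, who determine the rate for $\|\hat\beta-\beta^*\|_2^2$ under structured and unstructured missingness. Their Proposition~5 holds for every pattern. Since additional unlabelled samples cannot increase the risk, it gives
\begin{equation}\label{eq:RB}
\inf_{\hat\beta}\sup_{P\in\mathcal P}\E\|\hat\beta-\beta^*\|_2^2\gtrsim B^2\min\Bigl\{1,\ \max_{j}\sum_{l}S_{jl}\Bigr\}.
\end{equation}
In fixed dimension, efficient estimation with missing covariates is studied by \citet{RRZ} and \citet{CCD}. For sparse models, \citet{WWBS} and \citet{XML} give debiased estimators of single coefficients, and the former prove a lower bound of order $1/(\rho^2n_{\mathcal L})$ for one coefficient. Recent work treats departures from missingness completely at random \citep{VPHK,CKK} and logistic regression \citep{RVSP}.

With complete data, some functionals can be estimated when the parameter cannot. For known $\Sigma$, the signal strength has squared error of order $1/n+p/n^2$ \citep{Dicker,VG}. For unknown $\Sigma$, \citet{VG} show that it cannot be estimated consistently when $p$ is polynomially larger than $n$, and \citet{KV} estimate it using unbiased estimates of a polynomial approximation to $\Sigma^{-1}$. We take that device from them. It is related to higher-order influence functions \citep{RLTV} and to spectrum estimation from sampled entries \citep{KO}. The geometric mean of two dimensions is known to govern tests of a zero cross-covariance \citep{RISW}. For complete data the spectral norm and the row sums of $S$ both equal $p/n$, so the distinction studied here does not arise.

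\subsection{Contributions and outline}
\begin{itemize}
\item We give one estimator for all patterns. If $\|S\|_{\op}$ is below a constant, the counts are at least polylogarithmic in $p$ and $R^2\sum_l1/h_l\lesssim B^2$, it attains the minimax rate
\begin{equation}\label{eq:rate}
\mathcal M_j\asymp\frac{R^2}{h_{\min}}+\frac{B^2}{m_{\min}}+B^2\max_{l\in[p]}\sum_{l'=1}^p\frac1{m_{ll'}^2}
\end{equation}
(Theorems~\ref{thm:upper} and~\ref{thm:lower}). The constants do not depend on the number of patterns or modalities. This rate can be polynomially small while the right-hand side of \eqref{eq:RB} is of order $B^2$.
\item For structured and unstructured patterns, we show that $\mathcal M_j\ge B^2p^{-o(1)}$ if $p$ and $\|S\|_{\op}/\log p$ diverge (Theorem~\ref{thm:threshold}).
\item In Examples~\ref{ex:un} and~\ref{ex:mono}, given enough labels, we find a necessary and sufficient condition for consistent estimation of a coefficient (Corollary~\ref{cor:cons}).
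\end{itemize}
Section~\ref{sec:general} establishes \eqref{eq:rate} and Section~\ref{sec:beyond} treats large $\|S\|_{\op}$. Upper bounds are proved in Appendix~\ref{app:upper} and lower bounds in Appendix~\ref{app:lower}.

\begin{table}[h]
\centering
\caption{Special cases of \eqref{eq:rate}, under the sample size conditions \eqref{eq:logs} and \eqref{eq:labels}. The constant $C$ is sufficiently large, and may depend on $C_\rho$ or $L$.}
\renewcommand{\arraystretch}{1.7}
\resizebox{\linewidth}{!}{%
\begin{tabular}{@{}lcc@{}}
\toprule
&\textbf{Spectral condition}&\textbf{Minimax rate for one coefficient}\\
\midrule
Unstructured&$\rho^2n_{\mathcal L}+N\ge Cp$&$\frac{R^2}{\rho n_{\mathcal L}}+\frac{B^2}{\rho^2n_{\mathcal L}+N}$\\
Structured&$n_{g,h}+N\ge C\sqrt{|L_g||L_h|}$ for all $g,h$&$\frac{R^2}{h_{\min}}+B^2\max_{g,h}\bigl\{\frac1{n_{g,h}+N}+\frac{|L_g|}{(n_{g,h}+N)^2}\bigr\}$\\
Monotonic&$n_1+N\ge C\sqrt{pp_0}$ and $n_{\mathcal L}+N\ge Cp$&$\frac{R^2}{n_1}+\frac{B^2p}{(n_1+N)^2}$\\
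\bottomrule
\end{tabular}}
\end{table}

\subsection{Notation}
We write $[p]=\{1,\dots,p\}$ and $(k)_r=k!/(k-r)!$. The operator and Frobenius norms are $\|\cdot\|_{\op}$ and $\|\cdot\|_F$. Unless stated otherwise, $c$, $C$ and the constants implicit in $\lesssim$ and $\asymp$ are positive, depend only on $(\lambda_-,\lambda_+,\kappa)$, and may change between occurrences.

\section{Results for general missingness patterns}\label{sec:general}

To see why row sums can be avoided, take $X\sim N(0,I_p)$ and let $W$ be the error of the covariance estimate formed from all available pairs. The inverse of this estimate has the formal expansion $I-W+W^2-\cdots$. The $j$th diagonal entry of $\E W^2$ is of order $\sum_lS_{jl}$, so the row sums enter as a bias. If $W_1,W_2$ are independent copies of $W$, however, the same entry of $W_1W_2$ is centred and has variance of order $\sum_lS_{jl}^2$. We therefore use a different part of the data for each factor in the expansion.

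Given an integer $k\ge0$, split the samples into folds $\mathcal F_0,\dots,\mathcal F_k$, using only the missingness pattern. Let $h_j^{(t)}$ and $m_{jl}^{(t)}$ be the counts within $\mathcal F_t$. We require that
\begin{equation}\label{eq:folds}
h_j^{(0)}\ge h_j/4,\qquad m_{jl}^{(t)}\ge m_{jl}/(4k)\qquad\text{for all }j,l\in[p],\ t\in[k].
\end{equation}
For $t\in[k]$, define
\[
\hat\gamma_j=\frac1{h_j^{(0)}}\sum_{\substack{i\in\mathcal F_0\text{ labelled}\\ j\in O_i}}X_{ij}Y_i,\qquad
(\hat\Sigma_t)_{jl}=\frac1{m_{jl}^{(t)}}\sum_{\substack{i\in\mathcal F_t\\ j,l\in O_i}}X_{ij}X_{il},\qquad
\hat A_t=I-\frac{\hat\Sigma_t}{\lambda_+}.
\]
The estimator is
\begin{equation}\label{eq:est}
\hat\beta=\frac1{\lambda_+}\sum_{d=0}^k\frac1{(k)_d}\sum_{\substack{t_1,\dots,t_d\in[k]\\\text{distinct}}}\hat A_{t_1}\cdots\hat A_{t_d}\,\hat\gamma ,
\end{equation}
where the inner sum is $\hat\gamma$ for $d=0$. The matrices $\hat\Sigma_t$ need not be positive definite or close to $\Sigma$.

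\subsection{Upper bound}
\begin{theorem}\label{thm:upper}
There are constants $c_0,c_1,C_0,C>0$, depending only on $(\lambda_-,\lambda_+,\kappa)$, for which the following holds. Suppose that
\begin{equation}\label{eq:logs}
h_{\min}\ge C_0\log p,\qquad m_{\min}\ge C_0\log^2p,
\end{equation}
and put $\bar B^2=B^2+R^2\sum_{l}1/h_l$. In each case below, folds satisfying \eqref{eq:folds} exist, and the bound holds for all such folds, all $P\in\mathcal P$ and all unit vectors $a\in\R^p$.
\begin{enumerate}
\item[(i)] If $\|S\|_{\op}\le c_0$ and $k=\lceil(\lambda_+/\lambda_-)\log(1/\zeta)\rceil$, then
\[
\E\bigl[(a^T\hat\beta-a^T\beta^*)^2\bigr]\le C\Bigl(\frac{R^2}{h_{\min}}+\bar B^2\zeta\Bigr).
\]
\item[(ii)] If $\zeta<1$ and $k=\lfloor c_0\log(1/\zeta)/\log(2+\|S\|_{\op})\rfloor$, then
\[
\E\bigl[(a^T\hat\beta-a^T\beta^*)^2\bigr]\le C\Bigl(\frac{R^2}{h_{\min}}+\bar B^2\zeta^{\,c_1/\log(2+\|S\|_{\op})}\Bigr).
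\]
\end{enumerate}
\end{theorem}

A random split satisfies \eqref{eq:folds} with probability at least $1/2$. To compute \eqref{eq:est}, set $v_\emptyset=\hat\gamma$ and $v_T=\sum_{t\in T}\hat A_tv_{T\setminus\{t\}}$ for $T\subseteq[k]$. The inner sum is then $\sum_{|T|=d}v_T$. Since $2^k\le2m_{\min}^{\lambda_+/\lambda_-}$, the running time is polynomial for fixed $\lambda_+/\lambda_-$.

The main difficulty is that \eqref{eq:est} averages over all orderings of the folds. A term with $r$ noise matrices has $r!$ correlated orderings, and bounding their covariances by Cauchy--Schwarz would cost a logarithm in the spectral condition. Lemma~\ref{lem:perm} shows that the covariance between two orderings decreases geometrically in the number of descents of the permutation relating them.

\subsection{Lower bound}
\begin{theorem}\label{thm:lower}
For every missingness pattern and every $j\in[p]$,
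\[
\mathcal M_j\gtrsim\min\Bigl\{B^2,\ \frac{R^2}{h_{\min}}+B^2\zeta\Bigr\}.
\]
The bound also holds over the Gaussian members of $\mathcal P$.
\end{theorem}
Together, the two theorems give the rate.
\begin{corollary}\label{cor:rate}
Suppose that \eqref{eq:logs} holds, that $\|S\|_{\op}\le c_0$ and that
\begin{equation}\label{eq:labels}
R^2\sum_{l=1}^p\frac1{h_l}\le C_*B^2 .
\end{equation}
Then \eqref{eq:rate} holds for every $j\in[p]$, with constants depending only on $(\lambda_-,\lambda_+,\kappa,C_*)$.
\end{corollary}
Condition \eqref{eq:labels} says that $\gamma$ can be estimated with an error of the order of $B$, and involves no pairwise counts. The rate is the same for every $j$. Even a variable that is never missing may be correlated with a poorly observed one, for which it must then be adjusted.

\section{Results beyond the spectral threshold}\label{sec:beyond}

\subsection{Lower bound}
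For disjoint non-empty sets $I,J\subseteq[p]$, define
\[
\Lambda(I,J)=\frac{\sqrt{|I||J|}}{\max_{l\in I,\,l'\in J}m_{ll'}}.
\]
\begin{theorem}\label{thm:threshold}
There is a constant $C=C(\lambda_-,\lambda_+)$ for which the following holds for every missingness pattern. Let $I,J\subseteq[p]$ be disjoint with $1\le|I|\le|J|$, and let $k\ge2$ be an integer such that
\begin{equation}\label{eq:above}
\Lambda(I,J)\ge Ck\,|I|^{2/k}.
\end{equation}
Then $\mathcal M_j\ge e^{-Ck}B^2$ for every $j\in[p]$. The bound also holds over the Gaussian members of $\mathcal P$.
\end{theorem}

The theorem does not restrict the counts $h_l$ or the counts of other pairs, which may be arbitrarily large. Write $\Lambda=\max_{I,J}\Lambda(I,J)$ and let $p\to\infty$. Taking $k=\lceil\varepsilon\log p\rceil$ for arbitrarily small $\varepsilon>0$, and then taking $k$ constant, gives
\begin{equation}\label{eq:conseq}
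\frac{\Lambda}{\log p}\to\infty\ \Longrightarrow\ \mathcal M_j\ge B^2p^{-o(1)},\qquad\qquad
\Lambda\ge p^{\varepsilon}\ \Longrightarrow\ \liminf\frac{\mathcal M_j}{B^2}>0 .
\end{equation}
We always have $\Lambda\le\|S\|_{\op}$. In Example~\ref{ex:un}, both are of order $p/(\rho^2n_{\mathcal L}+N)$. For a structured pattern,
\[
\|S\|_{\op}\le L\max_{g,h}\frac{\sqrt{|L_g||L_h|}}{n_{g,h}+N}\le3L\Lambda ,
\]
where for $g=h$ we halve the modality, or use $m_{ll}\ge m_{ll'}$ if it is a singleton. In both settings of \citet{RB}, therefore, \eqref{eq:conseq} holds with $\|S\|_{\op}$ in place of $\Lambda$.

The proof connects $X_j$ to $Y$ through a chain of $k$ unknown rotations, each stored in covariances between $I$ and $J$. The data may carry much information about each rotation. Nevertheless, the posterior of their product mixes well enough to hide the sign of $\beta_j^*$.

\subsection{Discussion}
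\subsubsection{Simple monotonic pattern}
In Example~\ref{ex:mono}, fix $B$ and $R$, let $N=0$ and $n_2\ge Cp$, and take $p_0\asymp p^\alpha$ and $n_1\asymp p^\mu$ with $\alpha\in(0,1)$ and $\mu>0$. Corollary~\ref{cor:rate} and \eqref{eq:conseq} give, as $p\to\infty$,
\[
\mathcal M_j\asymp
\begin{cases}
p^{-\mu},&\mu\ge1,\\
p^{1-2\mu},&(1+\alpha)/2<\mu<1,\\
1,&\mu<(1+\alpha)/2 .
\end{cases}
\]
In the middle range each coefficient is estimable at a polynomial rate, although by \eqref{eq:RB} the vector is not estimable at all. At $\mu=(1+\alpha)/2$ the exponent jumps from $-\alpha$ to $0$.

The results also give the amount of unlabelled data worth collecting. Under the conditions of Corollary~\ref{cor:rate}, with $B\asymp R$, the risk is of its least possible order $R^2/n_1$ exactly when $n_1+N\gtrsim\sqrt{pn_1}$.

\subsubsection{Consistency}
\begin{corollary}\label{cor:cons}
Consider a sequence of instances of Example~\ref{ex:un} or of Example~\ref{ex:mono}, with $B,R,\lambda_\pm,\kappa$ and $C_\rho$ fixed. Suppose that $\sum_l1/h_l$ is bounded and $h_{\min}/\log p\to\infty$. Then, for any sequence of coordinates $j$,
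\[
\mathcal M_j\to0\qquad\text{if and only if}\qquad\frac{\log(1/\zeta)}{\log(2+\|S\|_{\op})}\to\infty .
\]
\end{corollary}

Two gaps remain. The threshold is located only to within a factor of $\log p$. Also, for patterns with many modalities, $\Lambda$ can be much smaller than $\|S\|_{\op}$. Theorems~\ref{thm:upper} and~\ref{thm:lower} apply to such patterns, but we do not show that the spectral condition is necessary for them.

\appendix
\section{Proofs of upper bounds}\label{app:upper}
Section~\ref{app:prelim} bounds symmetrised products of the noise matrices, and Section~\ref{app:main} deduces Theorem~\ref{thm:upper}. Write $s=\|S\|_{\op}$, $A=I-\Sigma/\lambda_+$ and $W_t=\hat A_t-A$. The matrices $W_t$ are independent, centred and independent of $\hat\gamma$.

\subsection{Preliminary lemmas}\label{app:prelim}
\begin{lemma}\label{lem:cov}
Under \eqref{eq:folds}, for all $M\in\R^{p\times p}$, $w\in\R^p$ and $t\in[k]$,
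\[
\E\Bigl(\sum_{j,l}M_{jl}(W_t)_{jl}\Bigr)^2\le Ck\sum_{j,l}S_{jl}M_{jl}^2,\qquad
\Var(w^T\hat\gamma)\le CR^2\sum_j\frac{w_j^2}{h_j}.
\]
\end{lemma}
\begin{proof}
We have $\sum_{j,l}M_{jl}(\hat\Sigma_t)_{jl}=\sum_{i\in\mathcal F_t}X_i^TM_iX_i$, where $(M_i)_{jl}=M_{jl}1\{j,l\in O_i\}/m_{jl}^{(t)}$. By Assumption~\ref{as:quad}, its variance is at most $\kappa\sum_i\|M_i\|_F^2=\kappa\sum_{j,l}M_{jl}^2/m_{jl}^{(t)}$. This proves the first bound. For any $u\in\R^p$,
\[
\Var(Yu^TX)=\Var(u^TXX^T\beta^*)+\sigma^2u^T\Sigma u\le(\kappa B^2+\lambda_+R^2)\|u\|_2^2 .
\]
Apply this with $u_j=w_j1\{j\in O_i\}/h_j^{(0)}$, sum over the labelled $i\in\mathcal F_0$ and use $B\le R$.
\end{proof}

For the next two lemmas, fix vectors $u,v$ and matrices $A_1,\dots,A_{r-1}$ with Euclidean and operator norms at most one. For index pairs $e_t=(j_t,l_t)\in[p]^2$ and a permutation $\pi$ of $[r]$, define
\begin{gather*}
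F(e_1,\dots,e_r)=u_{j_1}(A_1)_{l_1j_2}\cdots(A_{r-1})_{l_{r-1}j_r}v_{l_r},\qquad
F^\pi(e_1,\dots,e_r)=F(e_{\pi(1)},\dots,e_{\pi(r)}),\\
\langle F,F'\rangle_S=\sum_{e_1,\dots,e_r}F(e_1,\dots,e_r)F'(e_1,\dots,e_r)\prod_{t=1}^rS_{e_t}.
\end{gather*}
A descent of $\pi$ is an index $i$ with $\pi(i+1)<\pi(i)$. The following proof writes a sum over a graph as a product of operators, as in \citet{MS}. The idea that interlaced products contribute less than aligned ones also appears in \citet{Tropp}.

\begin{lemma}\label{lem:perm}
If $r\ge2$ and $\pi$ has $d$ descents, then, with $\nu=\max\{d-1,0\}$,
\[
|\langle F,F^\pi\rangle_S|\le\omega^{2+\nu}s^{\,r-2-\nu}.
\]
\end{lemma}
\begin{proof}
At each node $t\in[r]$ place the four-index tensor $S_{jl}1\{j=j',\,l=l'\}$. Connect the nodes along two paths:
\begin{itemize}
\item Attach $u$ to index $j$ of node $1$ and $v$ to index $l$ of node $r$. For each $i<r$, join index $l$ of node $i$ to index $j$ of node $i+1$ by a wire carrying $A_i$.
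\item Attach a second copy of $u$ to index $j'$ of node $\pi(1)$ and a second copy of $v$ to index $l'$ of node $\pi(r)$. Join index $l'$ of node $\pi(i)$ to index $j'$ of node $\pi(i+1)$ by a wire carrying $A_i$.
\end{itemize}
Summing over all indices gives $\langle F,F^\pi\rangle_S$. Absorb the first copies of $u$ and $v$ into nodes $1$ and $r$, and treat the second copies as nodes $0$ and $r+1$. Call an index of a node \emph{incoming} if it is joined to a node with a smaller number, and \emph{outgoing} otherwise.

Evaluate the sum by processing nodes $0,1,\dots,r+1$ in order. At each stage the partial sum is a tensor with one index for each wire from a processed node to an unprocessed one. Processing a node first applies matrices $A_i$ or $A_i^T$ to its incoming wires. It then applies the tensor of the node, viewed as a matrix from incoming to outgoing indices, while leaving all other wires unchanged. Hence $|\langle F,F^\pi\rangle_S|$ is at most the product of the operator norms of these node matrices.

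Nodes $0$ and $r+1$ have norm at most one. Node $1$ has Frobenius norm $(\sum_{j,l}u_j^2S_{jl}^2)^{1/2}\le\omega$, and the same bound holds for node $r$. At each remaining node, $j$ is incoming and $l$ is outgoing, so there are four cases.
\begin{itemize}
\item If $j'$ is incoming and $l'$ is outgoing, the matrix is $S$ padded with zero rows and columns. Its norm is $s$.
\item If both are incoming, the vectors indexed by the outgoing index $l$ have disjoint supports and norms $(\sum_jS_{jl}^2)^{1/2}$. The norm is $\omega$.
\item If both are outgoing, the norm is $\omega$ by the same argument.
\item If $j'$ is outgoing and $l'$ is incoming, the matrix is a permutation matrix with weights $S_{jl}$. Its norm is $1/m_{\min}\le\omega$.
\end{itemize}
If $i$ is a descent, then $l'$ is incoming at node $\pi(i)$, and $\pi(i)\ne1$. Thus at least $\nu$ of the nodes $2,\dots,r-1$ have norm at most $\omega$. The others have norm at most $s$, since $\omega\le s$.
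\end{proof}

\begin{lemma}\label{lem:chaos}
Suppose that \eqref{eq:folds} holds and $1\le r\le k\le D\log(1/\zeta)$, where $D=2\lambda_+/\lambda_-$. Put $\bar s=\max\{s,\sqrt s\}$ and
\[
T_r=\frac1{(k)_r}\sum_{t_1,\dots,t_r\text{ distinct}}u^TW_{t_1}A_1W_{t_2}\cdots A_{r-1}W_{t_r}v .
\]
Then $\E T_1^2\le C/m_{\min}$, and $\E T_r^2\le C^r\omega^2\bar s^{\,r-2}$ for $r\ge2$.
\end{lemma}
\begin{proof}
Let $\bar F=\sum_\pi F^\pi$. Grouping tuples by their underlying sets gives
\[
T_r=\frac1{(k)_r}\sum_{t_1<\dots<t_r}\ \sum_{e_1,\dots,e_r}\bar F(e_1,\dots,e_r)\prod_{i=1}^r(W_{t_i})_{e_i}.
\]
Terms belonging to different sets are orthogonal. By Lemma~\ref{lem:cov}, the covariance matrix of $W_t$, viewed as a vector in $\R^{p^2}$, is dominated by the diagonal matrix with entries $CkS_e$. Domination between positive semi-definite matrices is preserved by tensor products. Moreover, $\langle\bar F,\bar F\rangle_S=r!\sum_\pi\langle F,F^\pi\rangle_S$ by relabelling. Therefore
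\[
\E T_r^2\le\frac{\binom kr(Ck)^r}{\{(k)_r\}^2}\langle\bar F,\bar F\rangle_S
=\frac{(Ck)^r}{(k)_r}\sum_\pi\langle F,F^\pi\rangle_S\le(eC)^r\sum_\pi|\langle F,F^\pi\rangle_S|,
\]
where we used $(k)_r/k^r\ge r!/r^r\ge e^{-r}$. For $r=1$ the last sum is $\sum_{j,l}u_j^2S_{jl}v_l^2\le1/m_{\min}$.

Let $r\ge2$. A permutation is determined by the assignment of its values to its increasing runs, so at most $(d+1)^r$ permutations have $d$ or fewer descents. Lemma~\ref{lem:perm} gives
\[
\sum_\pi|\langle F,F^\pi\rangle_S|\le\omega^2\sum_{\nu=0}^{r-2}(\nu+2)^r\omega^\nu s^{\,r-2-\nu}.
\]
Now $\sqrt\omega\le\zeta^{1/4}\le e^{-r/(4D)}$ and $\sqrt\omega\le\bar s$. Each summand is therefore at most $\{(\nu+2)e^{-\nu/(4D)}\}^r\bar s^{\,r-2}\le C^r\bar s^{\,r-2}$, and there are fewer than $2^r$ summands.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:main}
Since $\zeta\le s+s^2$, taking $c_0$ small ensures that $k\le D\log(1/\zeta)\le D\log m_{\min}$ in both cases.

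\emph{The folds.} If $k=0$, put all samples in $\mathcal F_0$. Otherwise assign them independently, to $\mathcal F_0$ with probability $1/2$ and to each other fold with probability $1/(2k)$. By the Chernoff bound, \eqref{eq:folds} fails with probability at most
\[
pe^{-h_{\min}/16}+kp^2e^{-m_{\min}/(16k)}.
\]
As $k\le D\sqrt{m_{\min}}$, this is at most $1/2$ under \eqref{eq:logs} when $C_0$ is large. Fix any folds satisfying \eqref{eq:folds}.

\emph{The expansion.} Substitute $\hat A_t=A+W_t$ in \eqref{eq:est}. Any $r$ specified entries of a uniformly random tuple of distinct folds again form a uniformly random tuple of distinct folds. Hence $\hat\beta=\sum_{r=0}^k\hat\beta^{(r)}$, where
\[
\hat\beta^{(r)}=\frac1{\lambda_+}\sum_{\substack{d_0,\dots,d_r\ge0\\ d_0+\dots+d_r\le k-r}}\frac1{(k)_r}\sum_{t_1,\dots,t_r\text{ distinct}}A^{d_0}W_{t_1}A^{d_1}\cdots W_{t_r}A^{d_r}\hat\gamma .
\]
Put $\theta=1-\lambda_-/\lambda_+$, so that $\|A\|_{\op}\le\theta$. The term $\hat\beta^{(0)}$ has mean $(I-A^{k+1})\beta^*$, and is the product of $\hat\gamma$ with a fixed matrix of norm at most $1/\lambda_-$. By Lemma~\ref{lem:cov},
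\begin{equation}\label{eq:zero}
\E(a^T\hat\beta^{(0)}-a^T\beta^*)^2\le B^2\theta^{2(k+1)}+CR^2/h_{\min},\qquad \E\|\hat\gamma\|_2^2\le C\bar B^2 .
\end{equation}
For $r\ge1$, condition on $\hat\gamma$ and apply Lemma~\ref{lem:chaos} for each $(d_0,\dots,d_r)$, after extracting the factor $\theta^{d_0+\dots+d_r}\|\hat\gamma\|_2$. These powers of $\theta$ sum to at most $(\lambda_+/\lambda_-)^{r+1}$. Minkowski's inequality then gives
\begin{equation}\label{eq:higher}
\Bigl\{\E\Bigl(\sum_{r=1}^ka^T\hat\beta^{(r)}\Bigr)^2\Bigr\}^{1/2}\le C\bar B\Bigl\{m_{\min}^{-1/2}+\omega\sum_{r=2}^k(C\bar s)^{(r-2)/2}\Bigr\},
\end{equation}
where $C$ does not depend on $c_0$.

In case (i), choose $c_0$ so that $C\bar s\le1/4$. The square of \eqref{eq:higher} is then at most $C\bar B^2\zeta$, and $\theta^{k}\le\zeta$ in \eqref{eq:zero}.

In case (ii), the square of \eqref{eq:higher} is at most $C\bar B^2\zeta(2+s)^{Ck}$, which is at most $C\bar B^2\zeta^{1/2}$ for small $c_0$. Also $\theta^{2(k+1)}\le\zeta^{\,2c_0\lambda_-/\{\lambda_+\log(2+s)\}}$. The claim follows with $c_1=\min\{2c_0\lambda_-/\lambda_+,(\log2)/2\}$. \qed

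\section{Proofs of lower bounds}\label{app:lower}
Section~\ref{app:gauss} collects facts about Gaussian hypotheses. Sections~\ref{app:thm2}, \ref{app:thm3} and~\ref{app:cor} prove Theorem~\ref{thm:lower}, Theorem~\ref{thm:threshold} and Corollary~\ref{cor:cons}.

\subsection{Preliminaries}\label{app:gauss}
Set $\eta=\min\{1-\lambda_-,\lambda_+-1,1/2\}$ and $b=\eta/4$. Every hypothesis has the form
\[
(X,Y/R)\sim N(0,I_{p+1}+\Gamma),
\]
where $\Gamma$ is symmetric with zero diagonal. We specify it through the off-diagonal entries of $\Sigma$ and the entries of $\gamma$; those not mentioned are zero. If $\|\Gamma\|_{\op}\le\eta$ and $\|\gamma\|_2\le B/2$, the law belongs to $\mathcal P$. Indeed, Assumption~\ref{as:eig} holds, $\|\beta^*\|_2\le2\|\gamma\|_2$, $\sigma^2\le\Var Y=R^2$ and $\Var(X^TMX)\le2\lambda_+^2\|M\|_F^2$. The idea of perturbing $\Sigma$ while fixing $\gamma$ follows \citet{WWBS} and \citet{RB}.

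We use the standard bound $\mathrm{KL}\{N(0,I+\Gamma),N(0,I+\Gamma')\}\le C\|\Gamma-\Gamma'\|_F^2$, valid when both operator norms are at most $1/2$, and the following identity.

\begin{lemma}\label{lem:second}
For a rectangular matrix $\Psi$ with $\|\Psi\|_{\op}\le1/2$, let $\mathcal L_\Psi$ be the density of $N\bigl(0,\bigl(\begin{smallmatrix}I&\Psi\\\Psi^T&I\end{smallmatrix}\bigr)\bigr)$ relative to the standard Gaussian law, and let $\E_0$ denote expectation under the latter. Then
\[
\E_0[\mathcal L_\Psi\mathcal L_{\Psi'}]=\det(I-\Psi\Psi'^T)^{-1}\le\exp\bigl\{\Tr(\Psi\Psi'^T)+\|\Psi\Psi'^T\|_F^2\bigr\}.
\]
\end{lemma}
\begin{proof}
Write the two covariance matrices as $I+\Gamma$ and $I+\Gamma'$. Gaussian integration gives
\[
\E_0[\mathcal L_\Psi\mathcal L_{\Psi'}]=\det\bigl[(I+\Gamma)\{(I+\Gamma)^{-1}+(I+\Gamma')^{-1}-I\}(I+\Gamma')\bigr]^{-1/2}=\det(I-\Gamma\Gamma')^{-1/2}.
\]
The matrix $\Gamma\Gamma'$ is block diagonal with blocks $\Psi\Psi'^T$ and $\Psi^T\Psi'$, which gives the equality. For $M=\Psi\Psi'^T$, the inequality follows from $-\log\det(I-M)=\sum_{n\ge1}\Tr(M^n)/n$ and $|\Tr M^n|\le4^{2-n}\|M\|_F^2$ for $n\ge2$.
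\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:thm2}
Fix $j$. Given $l\in[p]$ and a vector $x$ supported outside $\{j,l\}$, set $\Sigma_{lu}=x_u$ for $u\notin\{j,l\}$. If $l\ne j$, also set $\Sigma_{jl}=b$ and require $\gamma_j=0$. Solving $\Sigma\beta^*=\gamma$ gives
\begin{equation}\label{eq:solve}
\beta_l^*=\frac{\gamma_l-x^T\gamma}{1-b^21\{l\ne j\}-\|x\|_2^2},\qquad\text{and}\qquad\beta_j^*=-b\beta_l^*\ \text{ if }l\ne j .
\end{equation}
It therefore suffices to separate the values of $\beta_l^*$. Below, $c\le b$ is a small constant, $\|x\|_2\le c$ and $\|\gamma\|_2\le cB$, so all hypotheses lie in $\mathcal P$. We write $\mathbf e_l$ for the $l$th standard basis vector.

\emph{The first term.} Choose $l$ with $h_l=h_{\min}$, and take $x=0$ and $\gamma=\pm c\min\{B,R/\sqrt{h_l}\}\mathbf e_l$. The laws of only $h_l$ samples differ, so the Kullback--Leibler divergence is at most $Cc^2$. Le Cam's two-point method gives $\mathcal M_j\gtrsim\min\{B^2,R^2/h_{\min}\}$.

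\emph{The second term.} Since $m_{ll}\ge m_{lu}$, there are distinct $l,u$ with $m_{lu}=m_{\min}$, and we may label them so that $u\ne j$. Take $\gamma=cB\mathbf e_u$ and $x=\pm c\,m_{\min}^{-1/2}\mathbf e_u$. The divergence is again at most $Cc^2$, and \eqref{eq:solve} gives $\mathcal M_j\gtrsim B^2/m_{\min}$.

\emph{The third term.} Choose $l$ attaining the maximum in the definition of $\omega$, and put
\[
w^2=\sum_{u\notin\{j,l\}}S_{lu}^2\ge\omega^2-2/m_{\min}.
\]
We may assume that $w>0$. Fix $\gamma=cB\mathbf e_l$ and $\delta^2=c^2/\max\{w,w^2\}$. We compare $x=0$ with the mixture in which $x_u=\delta S_{lu}\xi_u$ for independent uniform signs $\xi_u$. Under the mixture $\|x\|_2^2=c^2\min\{w,1\}$. By \eqref{eq:solve}, $\beta_j^*$ is then non-random and differs from its null value by at least $bc^3B\min\{w,1\}$.

Samples that do not reveal $l$ have the same law under both hypotheses. For any other sample $i$, whiten the observed part of $(X_j,X_l,Y/R)$, omitting the repetition if $j=l$. Its cross-covariance with the remaining observed variables is $z_ix_{O_i}^T$, where $z_i$ does not depend on $x$ and $\|z_i\|_2^2\le2$. Let $x'$ be an independent copy of $x$. Lemma~\ref{lem:second} bounds the chi-squared divergence of the mixture from the null by
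\[
1+\chi^2\le\E\exp\Bigl(\sum_it_i+\sum_it_i^2\Bigr),\qquad t_i=\|z_i\|_2^2\,\delta^2\sum_{u\in O_i\setminus\{j,l\}}S_{lu}^2\,\xi_u\xi_u' .
\]
The products $\xi_u\xi'_u$ are independent uniform signs. The sum $\sum_it_i$ is linear in them, with coefficients in $[0,2\delta^2S_{lu}]$. Since $\delta^4w^2\le c^4$, we get $\E\exp(2\sum_it_i)\le e^{8c^4}$.

The sum $\sum_it_i^2$ is a quadratic form in these signs. Its matrix $Q$ is positive semi-definite, with $\Tr Q\le4\delta^4\sum_{u\notin\{j,l\}}m_{lu}S_{lu}^4\le4c^4$. Linearising with a standard Gaussian vector $g$ and using $\cosh t\le e^{t^2/2}$,
\[
\E\exp\Bigl(2\sum_it_i^2\Bigr)\le\E e^{2g^TQg}=\det(I-4Q)^{-1/2}\le(1-16c^4)^{-1/2}.
\]
By Cauchy--Schwarz, $\chi^2\le1$ for small $c$. Le Cam's method gives $\mathcal M_j\gtrsim B^2\min\{w^2,1\}$. Combining the three bounds proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:threshold}}\label{app:thm3}
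We use two standard facts about the orthogonal group $\mathbb O(q)$, $q\ge3$. The constants in these facts and in Lemmas~\ref{lem:link} and~\ref{lem:char} are universal.
\begin{enumerate}
\item[(F1)] Let $G$ be uniform on either connected component of $\mathbb O(q)$, and let $f$ be $K$-Lipschitz for $\|\cdot\|_F$. Then $\Pr(|f(G)-\E f(G)|\ge t)\le2e^{-cqt^2/K^2}$ \citep[Theorem~5.17]{Meckes}. Consequently $\E e^{y\{f(G)-\E f(G)\}}\le e^{Cy^2K^2/q}$ for all $y\in\R$.
\item[(F2)] The harmonic homogeneous polynomials of degrees $\ell=0,1,\dots$ form inequivalent irreducible complex representations of $\mathbb O(q)$. Every polynomial is uniquely a sum of such polynomials multiplied by powers of $\|x\|_2^2$ \citep[Section~5.6]{GW}. Their characters $\chi_\ell$ are therefore orthonormal under Haar measure, and satisfy
\begin{equation}\label{eq:gen}
\frac{1-z^2}{\det(I-zG)}=\sum_{\ell\ge0}z^\ell\chi_\ell(G),\qquad|z|<1 .
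\end{equation}
\end{enumerate}
The dimensions $d_\ell=\chi_\ell(I)$ satisfy $|\chi_\ell|\le d_\ell\le q^\ell$. Since multilinear monomials are harmonic, we also have $d_\ell\ge\binom q\ell\ge(q/\ell)^\ell$ for $1\le\ell\le q$.

We first describe one link of the chain. Let $q'\ge2q$, let $U\in\mathbb O(q)$, and let $V$ be a uniformly random $q\times q'$ matrix with orthonormal rows. Given $V$, draw independent vectors from
\begin{equation}\label{eq:link}
N\left(0,\ \frac12\begin{pmatrix}I_{2q}&\Psi\\\Psi^T&I_{q'}\end{pmatrix}\right),\qquad\Psi=2b\begin{pmatrix}V\\UV\end{pmatrix},
\end{equation}
and observe a fixed subset of the coordinates of each. Suppose that any pair consisting of one of the first $2q$ coordinates and one of the last $q'$ is observed together at most $m$ times. Let $P_U$ be the law of the resulting data, with $V$ integrated out, and let $P_0$ be the law when $\Psi=0$.

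\begin{lemma}\label{lem:link}
If $x=m/\sqrt{qq'}$ is below a sufficiently small constant, then for every $U$,
\[
\E_{P_0}(dP_U/dP_0)^2\le e^\Delta,\qquad\text{where }\Delta=C(1+q^2x)\ge1 .
\]
\end{lemma}
\begin{proof}
Let $\Psi'$ be formed from the same $U$ and an independent copy $V'$ of $V$. Let $\Psi_i,\Psi_i'$ be the submatrices corresponding to the coordinates observed in sample $i$. By Lemma~\ref{lem:second}, the left-hand side is at most $\E e^{f_1+f_2^2}$, where
\[
f_1=\sum_i\Tr(\Psi_i\Psi_i'^T),\qquad f_2=\Bigl(\sum_i\|\Psi_i\Psi_i'^T\|_F^2\Bigr)^{1/2}.
\]
Condition on $V$. Since $b\le1/8$, we have $\|\Psi\|_{\op}\le1/2$ and $\|\Psi\|_F^2\le q$, and the linear map $V'\mapsto\Psi'$ is a contraction for $\|\cdot\|_F$. Each entry occurs in at most $m$ submatrices. Thus, as functions of $V'$, the linear form $f_1$ is centred and $m\sqrt q$-Lipschitz, and the seminorm $f_2$ is $\sqrt m$-Lipschitz. Each of the $2q$ rows of $\Psi'$ is $2b$ times a uniform unit vector, so
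\[
\E f_2^2\le\frac{8b^2q}{q'}\sum_i\|\Psi_i\|_F^2\le\frac{mq^2}{q'} .
\]
View $V'$ as the first $q$ rows of a uniform rotation of $\R^{q'}$, and note that $m/q'\le x$. By (F1), $\E e^{2f_1}\le e^{Cm^2q/q'}$ and, for small $x$,
\[
\E e^{2f_2^2}\le e^{4\E f_2^2}\,\E e^{4(f_2-\E f_2)^2}\le2e^{4mq^2/q'} .
\]
Conclude by Cauchy--Schwarz, using $m^2q/q'=q^2x^2$ and $mq^2/q'\le q^2x$.
\end{proof}

\begin{lemma}\label{lem:char}
In the setting of Lemma~\ref{lem:link}, draw $U$ from Haar measure, draw data from $P_U$, and draw $U'$ from the posterior of $U$, independently of $U$ given the data. For a universal constant $C_1\ge1$ and all $\ell\ge1$,
\[
\E|\chi_\ell(U^TU')|\le\bigl(C_1\max\{1,\sqrt\Delta/\ell\}\bigr)^\ell .
\]
\end{lemma}
\begin{proof}
If the data were drawn from $P_0$ instead, with the same rule for generating $U'$, then $U^TU'$ would be Haar distributed. By Cauchy--Schwarz and Lemma~\ref{lem:link}, every $f\ge0$ therefore satisfies
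\begin{equation}\label{eq:change}
\E f(U^TU')\le e^{\Delta/2}(\E_{\rm Haar}f^2)^{1/2}.
\end{equation}
For complex $z$ with $|z|=r\in(0,1/2]$, let $\varphi(G)=-\log|\det(I-zG)|$. On the convex set $\|G\|_{\op}\le1$, its gradient has Frobenius norm at most $2r\sqrt q$. By \eqref{eq:gen} and orthonormality,
\[
\E_{\rm Haar}e^{2\varphi}=|1-z^2|^{-2}(1-r^2)^{-1}\le5/2 .
\]
By Jensen's inequality, the mean of $2\varphi$ on each component of $\mathbb O(q)$ is at most $\log5$. Fact (F1) then gives $\E_{\rm Haar}e^{2y\varphi}\le5^ye^{Cy^2r^2}$ for $y\ge0$. Take $y=\sqrt\Delta/r\ge1$ and apply \eqref{eq:change} to $f=e^{y\varphi}$. This yields
\[
\E e^{\varphi(U^TU')}\le\bigl(\E e^{y\varphi(U^TU')}\bigr)^{1/y}\le\sqrt5\,e^{Cr\sqrt\Delta}.
\]
Cauchy's formula applied to \eqref{eq:gen} now shows that $\E|\chi_\ell(U^TU')|\le3r^{-\ell}e^{Cr\sqrt\Delta}$. Choose $r=\frac12\min\{1,\ell/\sqrt\Delta\}$.
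\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Write $\Lambda=\Lambda(I,J)$ and $m=\sqrt{|I||J|}/\Lambda$. Fix $\tau=(10C_1)^{-1/2}$, then a large universal integer $q_0$, and finally a large constant in \eqref{eq:above}. Put
\[
q=\lfloor(|I|-1)/(2k)\rfloor,\qquad q'=\lfloor(|J|-1)/k\rfloor\ge2q .
\]
If $q<q_0$, then $|I|\le2kq_0$. In this case $\omega^2\ge|J|/m^2=\Lambda^2/|I|\ge1$, and Theorem~\ref{thm:lower} gives the result.

Now suppose that $q\ge q_0$. Then $|I|\le4kq$ and $|J|\le2kq'$, so $x=m/\sqrt{qq'}\le3k/\Lambda$. By \eqref{eq:above}, $x$ is at most a small multiple of $q^{-2/k}$. Also $1/q\le q_0^{-1/2}q^{-1/k}$. Our choice of constants therefore ensures that Lemma~\ref{lem:link} applies and that
\begin{equation}\label{eq:mix}
C_1\sqrt\Delta/q\le q^{-1/k}.
\end{equation}

\emph{The priors.} For $t\in[k]$, choose sets $I_t^-,I_t^+\subseteq I\setminus\{j\}$ of size $q$ and $J_t\subseteq J\setminus\{j\}$ of size $q'$, all disjoint. Independently draw Haar matrices $U_1,\dots,U_k,Q_1,\dots,Q_{k-1}\in\mathbb O(q)$, matrices $V_1,\dots,V_k$ distributed as $V$, and vectors $g,\xi\sim N(0,I_q)$. Under the two hypotheses $\pm$, put
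\[
M=U_kQ_{k-1}U_{k-1}\cdots Q_1U_1,\qquad g'=\pm\tau Mg+\sqrt{1-\tau^2}\,\xi ,
\]
and define
\begin{equation}\label{eq:chain}
\Sigma_{I_t^-J_t}=bV_t,\quad\Sigma_{I_t^+J_t}=bU_tV_t,\quad\Sigma_{I_{t+1}^-I_t^+}=bQ_t,\quad\Sigma_{I_1^-j}=\frac{bg}{\sqrt q},\quad\gamma_{I_k^+}=\frac{bBg'}{\sqrt q}.
\end{equation}
Let $\mathcal E$ be the event that $\|g\|_2,\|g'\|_2\le2\sqrt q$ and $\pm g'^TMg\ge\tau q/2$. By Chebyshev's inequality, $\Pr(\mathcal E)\ge7/8$ when $q_0$ is large. The first two kinds of block in \eqref{eq:chain} contribute a matrix of norm $\sqrt2b$ to $\Gamma$. The other three act on mutually disjoint coordinates, and on $\mathcal E$ contribute a matrix of norm at most $2b$. Hence the law belongs to $\mathcal P$ on $\mathcal E$.

\emph{Separation.} Let $\Sigma_c$ be the restriction of $\Sigma$ to the $3k$ sets $I_1^-,J_1,I_1^+,\dots,I_k^-,J_k,I_k^+$. Given $v\in\R^q$, place the vectors
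\[
v,\quad V_1^Tv,\quad U_1v,\quad Q_1U_1v,\quad V_2^TQ_1U_1v,\quad\dots,\quad Mv
\]
in these successive sets. Their span is invariant under $\Sigma_c$, which acts on them as the tridiagonal matrix $T$ with diagonal entries $1$ and off-diagonal entries $b$. It follows that $(\Sigma_c^{-1})_{I_k^+I_1^-}=a_kM$, where $a_k=(-b)^{3k-1}/\det T$. Since $0<\det T\le1$, we have $|a_k|\ge b^{3k-1}$. Let $u$ be the vector equal to $bg/\sqrt q$ on $I_1^-$ and zero elsewhere. Block inversion gives
\[
\beta_j^*=-\frac{u^T\Sigma_c^{-1}\gamma}{1-u^T\Sigma_c^{-1}u}=-\frac{a_kb^2B\,g'^TMg/q}{1-u^T\Sigma_c^{-1}u},
\]
and the denominator lies in $(0,1]$ on $\mathcal E$. On this event, therefore, the sign of $\beta_j^*$ identifies the hypothesis, and
\[
|\beta_j^*|\ge\delta:=b^{3k+1}\tau B/2 .
\]

\emph{A more informative experiment.} When $\|g\|_2,\|g'\|_2\le2\sqrt q$, each complete vector $(X_i,Y_i/R)$ can be written as a sum $Z_i^{(0)}+\dots+Z_i^{(k)}$ of independent Gaussian vectors. For $t\ge1$, the vector $Z_i^{(t)}$ is supported on $I_t^-\cup I_t^+\cup J_t$ and has the law \eqref{eq:link} with $(U,V)=(U_t,V_t)$. The covariance of $Z_i^{(0)}$ has diagonal entries at least $1/2$ and an off-diagonal part of norm at most $2b\le1/4$. It is therefore positive definite, and it depends only on $g$, $g'$ and $Q=(Q_t)$.

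Let $\mathcal D_t=\bigl((Z_i^{(t)})_{O_i}\bigr)_i$, which is defined whatever the values of $g$ and $g'$. Let $\mathbb P_\pm$ be the laws of $(\mathcal D_1,\dots,\mathcal D_k,Q,g,g')$. From this observation we can simulate the original data whenever $\|g\|_2,\|g'\|_2\le2\sqrt q$. The sign of an estimator with maximal risk $\mathcal R$ then gives a test whose two error probabilities sum to at most $1/4+2\mathcal R/\delta^2$. It remains to prove that $\TV(\mathbb P_+,\mathbb P_-)\le1/2$, since this yields $\mathcal R\ge\delta^2/8\ge e^{-Ck}B^2$.

\emph{Mixing.} We use characters, in the manner of \citet{DS}. The law of $(\mathcal D_1,\dots,\mathcal D_k,Q)$ is the same under both hypotheses. Given these variables, the $U_t$ are independent, and $U_t$ follows its posterior given $\mathcal D_t$. Let $U_t'$ be fresh draws from these posteriors, and put $M'=U_k'Q_{k-1}\cdots Q_1U_1'$. The conditional density $\bar{\mathcal L}_\pm$ of $(g',g)$ relative to $N(0,I_{2q})$ is the posterior mean of $\mathcal L_{\pm\tau M}$. By Cauchy--Schwarz, Lemma~\ref{lem:second} and \eqref{eq:gen},
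\begin{align}
\TV(\mathbb P_+,\mathbb P_-)^2&\le\tfrac14\E\,\E_0(\bar{\mathcal L}_+-\bar{\mathcal L}_-)^2\nonumber\\
&=\tfrac12\E\bigl[\det(I-\tau^2M^TM')^{-1}-\det(I+\tau^2M^TM')^{-1}\bigr]\nonumber\\
&=\frac1{1-\tau^4}\sum_{\ell\text{ odd}}\tau^{2\ell}\,\E\chi_\ell(M^TM').\label{eq:tv}
\end{align}
The pairs $(U_t,U_t')$ are independent of one another and of $Q$, and
\[
M^TM'=U_1^TQ_1^T\cdots Q_{k-1}^T(U_k^TU_k')Q_{k-1}\cdots Q_1U_1' .
\]
By Schur's lemma, the image of $Q_t^TGQ_t$ in the $\ell$th representation has mean $\chi_\ell(G)/d_\ell$ times the identity. Averaging successively over $Q_{k-1},\dots,Q_1$ gives
\[
\E\chi_\ell(M^TM')=d_\ell\prod_{t=1}^k\frac{\E\chi_\ell(U_t^TU_t')}{d_\ell}.
\]
If $\ell\le\sqrt\Delta$, then $\ell\le q$. By Lemma~\ref{lem:char} and \eqref{eq:mix}, each factor in the product has modulus at most $(C_1\sqrt\Delta/q)^\ell\le q^{-\ell/k}$. Since $d_\ell\le q^\ell$, the expression has modulus at most one. If $\ell>\sqrt\Delta$, apply Lemma~\ref{lem:char} to the first factor and bound the others by one, which gives the bound $C_1^\ell$. Substituting in \eqref{eq:tv},
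\[
\TV(\mathbb P_+,\mathbb P_-)^2\le2\sum_{\ell\ge1}(C_1\tau^2)^\ell=\frac29<\frac14 .\qedhere
\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor:cons}}\label{app:cor}
Constants here may also depend on $C_\rho$ and on the bound for $\sum_l1/h_l$. In Example~\ref{ex:un}, let $I$ be any set of $\lfloor p/2\rfloor$ variables. In Example~\ref{ex:mono}, let it be the last $p_0$ variables. Put $J=[p]\setminus I$ and $\Lambda=\Lambda(I,J)$. In both cases $|J|\ge p/2$, and the counts on $I\times J$ are of order $m_{\min}$. Hence
\begin{equation}\label{eq:ex}
\|S\|_{\op}\lesssim1+\Lambda,\qquad\frac p{m_{\min}^2}\lesssim\zeta\le\frac1{m_{\min}}+\frac p{m_{\min}^2}\lesssim\frac{\Lambda+\Lambda^2}{|I|}.
\end{equation}
For the first bound in Example~\ref{ex:mono}, note that the $J\times J$ block of $S$ has norm at most $\sum_l1/h_l$.

If the ratio in the corollary diverges to $+\infty$, then $\zeta\to0$. By \eqref{eq:ex}, $m_{\min}/\sqrt p\to\infty$, so \eqref{eq:logs} eventually holds. Theorem~\ref{thm:upper}(ii) gives $\mathcal M_j\to0$.

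Otherwise there are an integer $K\ge1$ and a subsequence along which $1/\zeta\le(2+\|S\|_{\op})^K$. Passing to a further subsequence, either $\Lambda$ is bounded or $\Lambda\to\infty$. In the first case $\zeta$ is bounded away from zero, and Theorem~\ref{thm:lower} applies. In the second case \eqref{eq:ex} gives $|I|\le\Lambda^{K+3}$ eventually, so \eqref{eq:above} eventually holds with $k=4(K+3)$, and Theorem~\ref{thm:threshold} applies. In both cases $\mathcal M_j$ is bounded away from zero along the subsequence. \qed

\end{document}
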